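# A Nonexpansive Conjugate Gradient Method for Superiorized Image Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much of the theory of superiorization concerns nonexpansive operators, but the conjugate gradient (CG) method for least squares is not such an operator. We show that $K$ steps of CG have worst-case Lipschitz constant $(\kappa-1)^K$ in the energy norm, where $\kappa$ is the condition number of the normal equations. For $\kappa>2$ they need not be nonexpansive in any norm.

We then prove that restricting the minimization that defines CG to residual polynomials bounded by one on the spectrum gives a nonexpansive map. At every starting point, this map is at least as accurate as any other nonexpansive Krylov map of the same degree.

A version of it, N-CG, needs only matrix–vector products and a small convex program. For $J$ pixels, one randomized preprocessing stage of $O(k\log(J/\delta))$ products makes the following true with probability at least $1-\delta$. N-CG is nonexpansive, and $3k$ of its steps come within a factor $\pi/2$ of both the min–max bound for $k$ steps of CG and the error of every nonexpansive Krylov map of degree $k$.

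Two applications are given. Under a coercivity assumption, averaged superiorization of N-CG converges with proximal perturbations of any constant strength, whereas that of CG can cycle. N-CG also gives regularization operators that are continuous in the data and order-optimal under all Hölder source conditions. All results assume exact arithmetic.

## 1. Introduction

In algebraic image reconstruction we are given an $L\times J$ system matrix $A\neq0$ and a data vector $y$. The least squares (LS) problem is to **find** a minimizer of

$$f(x)=\tfrac12\|y-Ax\|^2. \tag{1}$$

The conjugate gradient method [2] is the standard fast solver for (1). It adapts to the spectrum of $A$ and to the starting point without being told about either.

Noisy or incomplete data call for prior information, such as a small value of total variation (TV). Superiorization supplies it by perturbing the iterates of a basic algorithm so as to reduce a secondary criterion. The standard resilience theorems [3, 4] assume that the basic operator $T$ is nonexpansive, meaning that $\|Tx-Tx'\|\le\|x-x'\|$. The same property allows $T$ to be combined with a denoiser whose strength does not decay.

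Zibetti, Lin and Herman [1] superiorized CG, with the aim of retaining its speed; see [5, 6] for subsequent work. Among their basic operators are CG-K, which performs $K$ steps of CG, and its preconditioned form PCG-K. In Section 3.3 of [1] they justify the resilience of the latter by stating that it is nonexpansive. We show that this statement is false in general. The resilience survives, because the operator shrinks the energy distance to the solution set. But the question remains whether a nonexpansive operator can be as fast as CG.

Earlier work points to a conflict between the two properties. Linear methods, such as Landweber iteration and the $\nu$-methods [9], are stable but not adaptive. CG is adaptive, but for compact operators of infinite rank its iterates are discontinuous functions of the data [7]. This nonlinearity is also the main obstacle in its statistical analysis [10].

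The closest earlier result known to us is the formula of Gratton et al. [8] for the Jacobian of a CG iterate. Our basic identity, (6) below, is a two-point counterpart of that formula, and it survives as an inequality under convex constraints. Bounded residual polynomials appear in the finite precision analysis of the Lanczos method [12]. Clipping the filter factors of CG has been studied empirically in statistics [11]. Reusing a fixed residual polynomial, which gives a linear method, is the idea of hybrid solvers [13]. We know of no earlier result showing that an adaptively minimizing Krylov method of this kind is nonexpansive.

In this paper the trade-off between the Lipschitz constant and the accuracy of Krylov maps is determined exactly, for every matrix and every starting point. We give a matrix-free algorithm that attains it up to constant factors, after preprocessing. The algorithm keeps all of the speed of CG that survives a perturbation of the starting point by the target accuracy.

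Section 2 reviews CG and finds its Lipschitz constant. Section 3 presents the new method and its optimality. Section 4 gives the applications, and Section 5 a discussion. The proofs are in the Appendix.

## 2. Review of Methods

Let $H=A^TA$ and $g(x)=A^T(Ax-y)$, and let $S$ be the set of LS solutions. Let $e(x)$ be $x$ minus its nearest point in $S$, so that $g(x)=He(x)$. For $s\in\{0,1\}$ put

$$|v|_s=\|H^{s/2}v\|,\qquad d_s(x)=|e(x)|_s .$$

Thus $|\cdot|_0$ is the Euclidean norm and $|v|_1=\|Av\|$ is the energy seminorm. Also $d_1(x)^2=2(f(x)-\min f)$. We write $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme positive eigenvalues of $H$, and $\kappa=\lambda_{\max}/\lambda_{\min}$.

Let $\mathcal P_k$ be the set of real polynomials $P$ of degree at most $k$ with $P(0)=1$. We always write $P(\lambda)=1-\lambda q(\lambda)$. A *Krylov map of degree $k$* is a map of the form

$$G(x)=x-q_x(H)g(x),\qquad P_x\in\mathcal P_k . \tag{2}$$

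It satisfies $e(G(x))=P_x(H)e(x)$. The choice of $P_x$ is unrestricted, and may use full knowledge of $A$ and $y$. We call $G$ *$\Lambda$-Lipschitz* in $|\cdot|_s$ if $|G(x)-G(x')|_s\le\Lambda|x-x'|_s$ for all $x,x'$. It is *nonexpansive* if this holds with $\Lambda=1$.

CG-K is the Krylov map for which $P_x$ minimizes $|P(H)e(x)|_1$ over $\mathcal P_K$. This polynomial can be taken to have $K$ zeros, all in $[\lambda_{\min},\lambda_{\max}]$. If CG terminates early, we add zeros in that interval.

**Theorem 1.** *Let $K\ge1$.*

*(a) CG-K is $(\kappa-1)^K$-Lipschitz in $|\cdot|_1$. No smaller constant is valid for all matrices with a given $\kappa>1$.*

*(b) For every $\kappa>2$ there is an invertible $A$ with that value of $\kappa$ for which CG-K is not nonexpansive in any norm.*

Preconditioning by a positive definite $M$ amounts to replacing $A$ by $AM^{1/2}$ and changing variables. Hence our statements for $s=1$ also cover the preconditioned algorithms, with the spectrum of $MH$ in place of that of $H$.

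## 3. Making the Conjugate Gradient Method Nonexpansive

### 3.1. The Best Lipschitz Krylov Map

A Lipschitz condition couples the values of a map at different points. One would therefore expect accuracy at one point to be paid for at another. For Krylov maps this does not happen.

**Theorem 2.** *Let $s\in\{0,1\}$, $k\ge1$ and $\Lambda\ge1$. Let $G^*$ be the Krylov map for which $P_x$ minimizes $|P(H)e(x)|_s$ over*

$$\{P\in\mathcal P_k:\ \|P(H)\|\le\Lambda\}.$$

*Then $G^*$ is $\Lambda$-Lipschitz in $|\cdot|_s$. Moreover, every Krylov map $G$ of degree $k$ that is $\Lambda$-Lipschitz in $|\cdot|_s$ satisfies*

$$d_s(G(x))\ge d_s(G^*(x))\qquad\text{for every }x.$$

### 3.2. N-CG-K and Its Spectral Enclosure

The map $G^*$ uses the spectrum of $H$, which is unknown. We replace the spectrum by a set $E\subset[0,\infty)$ that contains it and is a finite union of compact intervals, possibly single points. For $s=0$ we also require $q(0)=0$, which makes the objective computable.

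---

**Algorithm 1.** N-CG-K$(A,y,E,s,x,x')$

1. **set** $g=A^T(Ax-y)$, and compute $Hg,\dots,H^Kg$ and the inner products of these vectors
2. **find** $P\in\mathcal P_K$ that minimizes $\Phi_s$ subject to $|P|\le1$ on $E$ and, if $s=0$, to $q(0)=0$
3. **set** $x'=x-q(H)g$

---

The objectives are

$$\Phi_1=\langle q(H)g,Hq(H)g\rangle-2\langle g,q(H)g\rangle,\qquad \Phi_0=\|q(H)g\|^2-2\langle g,(q/\lambda)(H)g\rangle .$$

Since $g=He(x)$, we have $\Phi_s=d_s(x')^2-d_s(x)^2$. Step 2 is a convex program in at most $K$ variables and involves no vectors of length $J$. It has a solution, because its feasible set is compact if $E$ is infinite and polyhedral if $E$ is finite. By strict convexity of the squared norm, $x'$ is unique. We write $x'=T(x)$.

One choice is $E=[0,b]$ with $b\ge\lambda_{\max}$. With $K=s=1$ this gives steepest descent with the exact step length cut off at $2/b$.

A sharper enclosure can be computed from one random vector, once for each matrix. The idea of excluding eigenvalues by means of Lanczos polynomials is taken from [14], where it is used for the extreme eigenvalues.

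---

**Algorithm 2.** ENCLOSE$(A,k,\delta,E)$, with $0<\delta<1$

1. **set** $\ell=\lceil\log_2(J^{3/2}/\delta)\rceil$ and $m=k\ell$
2. **draw** $z$ uniformly from the unit sphere of $\mathbb R^J$
3. **run** $m$ Lanczos steps on $H$ from $z$, obtaining polynomials $p_i$ of degree $i$ such that $p_0(H)z,\dots,p_m(H)z$ are orthonormal
4. **if** Step 3 ends early at an invariant subspace, **set** $E$ to be the set of Ritz values
5. **else set** $E=\{\lambda\ge0:\ \sum_{i=0}^m p_i(\lambda)^2\le4^\ell\}$

---

For $\Lambda\ge1$, let $n(\Lambda)$ be the least positive odd integer $n$ with $\sin(\pi/2n)\le1/(2\Lambda)$. Then $n(1)=3$, $n(2)=7$ and $n(\Lambda)<\pi\Lambda+2$. Our main result is the following.

**Theorem 3.** *Let $s\in\{0,1\}$ and $K\ge2$.*

*(a) Suppose that $E$ contains the spectrum of $H$. Then $T$ is nonexpansive in $|\cdot|_s$, and $S$ is its set of fixed points. There is a $\rho<1$, depending only on $H$ and $E$, with $d_s(T(x))\le\rho\,d_s(x)$. For $s=1$, the new residual $y-AT(x)$ is a nonexpansive function of the old residual $y-Ax$, even when $y$ varies.*

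*(b) The set $E$ returned by ENCLOSE$(A,k,\delta,E)$ contains the spectrum of $H$ with probability at least $1-\delta$. When it does, the following hold for all $y$, all $x$ and all $\Lambda\ge1$ with $n(\Lambda)k\le K$.*

- *(i) For every $P\in\mathcal P_k$ with $\|P(H)\|\le\Lambda$,*
$$d_s(T(x))\le\tfrac\pi2\,|P(H)e(x)|_s .$$
- *(ii) For every Krylov map $G$ of degree $k$ that is $\Lambda$-Lipschitz in $|\cdot|_s$,*
$$d_s(T(x))\le\tfrac\pi2\,d_s(G(x)).$$
- *(iii) Let $\varepsilon>0$. If $k$ steps of CG reach $d_s\le\Lambda\varepsilon$ from every $x'$ with $|x'-x|_s\le\varepsilon$, then*
$$d_s(T(x))\le\tfrac\pi2\Lambda\varepsilon .$$

Part (iii) has a converse for $s=1$. If $d_1(T(x))\le\varepsilon$, then $T$ takes the whole $\varepsilon$-ball around $x$ to $d_1\le2\varepsilon$, and CG-K does at least as well. Thus, up to constant factors, N-CG is as fast as CG is in the worst case over that ball.

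Part (i) with $K=3k$ transfers the familiar estimates for CG. First,

$$d_s(T(x))\le\frac\pi2\Big(\min_{P\in\mathcal P_k}\ \max_{\lambda\in\operatorname{spec}H,\ \lambda>0}|P(\lambda)|\Big)d_s(x). \tag{3}$$

This includes the $\sqrt\kappa$ rate, the gains from clusters and outliers, and finite termination.

For a bound that is useful for ill-posed problems, define polynomials of degree $l$ by

$$Q_l(\sin^2\theta)=\frac{\sin(2l+1)\theta}{(2l+1)\sin\theta},\qquad\text{so that}\qquad |Q_l(\lambda)|\le\min\Big\{1,\frac1{(2l+1)\sqrt\lambda}\Big\}\ \text{ on }(0,1]. \tag{4}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$, and let $j\le k$ with $\lambda_{j+1}>0$. Taking $P=Q_{k-j}(\lambda/\lambda_{j+1})\prod_{i\le j}(1-\lambda/\lambda_i)$ and $s=1$ in (i) gives

$$f(T(x))-\min f\le\frac{\pi^2\lambda_{j+1}\,d_0(x)^2}{8\,(2(k-j)+1)^2}.$$

No fixed polynomial can satisfy (i) in general. For $K\ge3k$, the map $T$ removes exactly any error that is an eigenvector with eigenvalue in $[\lambda_{\max}/2,\lambda_{\max}]$. There may be more than $K$ such eigenvalues.

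### 3.3. Limits on Other Nonexpansive Methods

Call a Krylov method *blind* if $P_x$ is a function of the numbers $\langle g,H^ig\rangle$, $i\ge0$, alone, with the same function for all problems and dimensions. CG is blind, and so is N-CG with a fixed interval $E$.

**Theorem 4.** *Let $s=1$.*

*(a) Suppose that a blind method of degree $K$ is nonexpansive for every problem with $\lambda_{\max}\le b$. On each such problem and at each $x$, its error $d_1$ is at least that of N-CG-K with $E=[0,b]$.*

*(b) Fix $A$, $y$ and $\varepsilon>0$. Consider any deterministic algorithm that outputs an image after at most $k$ products with the system matrix or its transpose. Suppose that, for all orthogonal $U$ and $V$, its residual for the matrix $UAV^T$ is a nonexpansive function of the data, and its error on the problem $(UAV^T,Uy)$ is $d_1\le\varepsilon$.*

*Let $E$ be returned by ENCLOSE$(A,2k+1,\delta,E)$ and let $K=7(2k+1)$. With probability at least $1-\delta$, N-CG-K satisfies $d_1(T(0))\le\pi\varepsilon$ on the problem $(A,y)$.*

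The algorithm in (b) need not be a Krylov method, and it may know the singular values of $A$.

Part (a) shows that some spectral information is indispensable. By Markov's inequality, $|P|\le1$ on $[0,b]$ implies $|P'|\le2K^2/b$ there. A blind nonexpansive method therefore needs $K\ge\sqrt\kappa/2$ to halve an error that is an eigenvector for $\lambda_{\min}$. This holds even if $H$ has only two distinct eigenvalues, in which case Algorithms 1 and 2 solve the problem exactly with $K=2$.

## 4. Consequences for Image Reconstruction

### 4.1. Superiorization with Perturbations That Do Not Decay

Let $R$ be the secondary criterion, and let $\operatorname{prox}_{\gamma R}(v)$ be the minimizer of $\frac12\|u-v\|^2+\gamma R(u)$ over $u$. We use this operator as the perturbation, keep $\gamma$ constant, and average.

---

**Algorithm 3.** S-N-CG-K$(A,y,E,\gamma,x_0)$

1. **for** $j=0,1,2,\dots$
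2. &emsp;**call** N-CG-K$(A,y,E,0,x_j,x_{j+1/2})$
3. &emsp;**set** $x_{j+1}=\frac12\big(x_j+\operatorname{prox}_{\gamma R}(x_{j+1/2})\big)$

---

**Theorem 5.** *Let $R:\mathbb R^J\to[0,\infty)$ be convex, with $f+R$ coercive.*

*(a) Let $K\ge2$ and $\gamma>0$, and let $E$ contain the spectrum of $H$. For every $x_0$, Algorithm 3 converges. Its limit $\hat x$ minimizes the convex function*

$$\tfrac12\langle Ax-y,\;q(AA^T)(Ax-y)\rangle+\gamma R(x), \tag{5}$$

*where $q$ is selected by Algorithm 1 at $\hat x$. For every $x^*\in S$, with $\rho$ as in Theorem 3,*

$$(1-\rho^2)\,d_0(\hat x)^2+2\gamma R(\hat x)\le2\gamma R(x^*).$$

*(b) For every $K\ge1$ there are $A$, $y$, $\gamma$, $x_0$ and such an $R$ for which Algorithm 3, with CG-K in place of N-CG-K, has a cycle of length two.*

For $R=\mathrm{TV}$, coercivity holds whenever $A$ does not annihilate the constant image. The limit then solves a TV-regularized problem with an adaptively filtered residual. Its TV is no larger than that of any LS solution.

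### 4.2. Stability with Respect to the Data

Now let $A$ be a bounded operator between real Hilbert spaces, with $\|A\|\le1$. Let $X_K(y)$ be the output of N-CG-K for $s=1$, $E=[0,1]$ and starting point $0$, and put $X_0=0$.

**Theorem 6.** *(a) For all $y$ and $y'$,*

$$\|X_K(y)-X_K(y')\|\le2K\sqrt{(\|y\|+\|y'\|)\,\|y-y'\|}\,.$$

*(b) Let $x^\dagger=H^\nu v$ with $\nu>0$ and $\|v\|\le\omega$. Let $\|y-Ax^\dagger\|\le\eta$ with $\eta>0$, and let $\tau>1$. The first $K$ with $\|y-AX_K(y)\|\le\tau\eta$ satisfies*

$$K\le C(\omega/\eta)^{1/(2\nu+1)},\qquad \|X_K(y)-x^\dagger\|\le C\,\omega^{1/(2\nu+1)}\eta^{2\nu/(2\nu+1)},$$

*where $C$ depends only on $\nu$ and $\tau$.*

Part (b) matches Nemirovskii's bounds for CG over general bounded operators [9, Chapter 7]. Part (a) removes the discontinuity found in [7].

## 5. Discussion and Conclusions

CG is a minimization over residual polynomials, and its instability comes entirely from their size on the spectrum. Bounding that size is sufficient for a Lipschitz estimate, and by Theorem 2 no Krylov map achieves the estimate more cheaply. One random vector supplies enough information to impose the bound without losing the advantages of a favorable spectrum.

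There are costs and limitations. N-CG-K stores about $K$ vectors and solves a convex program, instead of using a short recurrence. We have assumed exact arithmetic and exact solution of that program. If a feasible polynomial misses the optimal value by $\xi$, the variational inequality used in Proposition 7 shows that the output moves by at most $\sqrt\xi$ in $|\cdot|_s$. We report no numerical experiments. Our results concern the restarted operators of [1] and do not cover its unrestarted algorithm S-CG. Theorem 5 compares the limit with LS solutions; it does not compare it with an early-stopped CG iterate.

## Appendix: Proofs of the Theorems

Fix $x^*\in S$ and associate with each $x$ the vector $w=H^{s/2}(x-x^*)$. Then $|x-x'|_s=\|w-w'\|$, and the step (2) sends $w$ to $P_x(H)w$. Since $P(0)=1$, minimizing $|P(H)e(x)|_s$ is the same as minimizing $\|P(H)w\|$. If $w$ is in the range of $H$, then $d_s(x)=\|w\|$. For any given $x$, this can be arranged by the choice of $x^*$.

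**Proposition 7.** *Let $B$ be a bounded self-adjoint operator and $\mathcal C$ a convex set of real polynomials. Suppose that $P$ minimizes $\|P(B)w\|$ and $\tilde P$ minimizes $\|\tilde P(B)\tilde w\|$ over $\mathcal C$. Then*

$$\|P(B)w-\tilde P(B)\tilde w\|^2\le\big\langle w-\tilde w,\;P(B)\tilde P(B)(w-\tilde w)\big\rangle, \tag{6}$$

*with equality if $\mathcal C$ is an affine subspace.*

*Proof.* Put $D=P(B)\tilde P(B)$, which is self-adjoint. Differentiating along the segment from $P$ to $\tilde P$ gives

$$\langle P(B)w,(\tilde P-P)(B)w\rangle\ge0,$$

that is, $\|P(B)w\|^2\le\langle w,Dw\rangle$. In the same way, $\|\tilde P(B)\tilde w\|^2\le\langle\tilde w,D\tilde w\rangle$. Both are equalities if $\mathcal C$ is affine. Finally, $\langle P(B)w,\tilde P(B)\tilde w\rangle=\langle w,D\tilde w\rangle$. Expanding the left side of (6) gives the claim. ∎

*Proof of Theorem 1.* For $\lambda,\theta\in[\lambda_{\min},\lambda_{\max}]$ we have $|1-\lambda/\theta|\le\kappa-1$. Hence $|P_x|\le(\kappa-1)^K$ at every positive eigenvalue. For $s=1$ the vectors $w$ lie in the range of $H$, so (6) gives the upper bound.

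For the lower bound take $y=0$ and $H=\operatorname{diag}(\mu_1,\dots,\mu_{K+1},\kappa)$, where

$$1=\mu_1<\dots<\mu_{K+1}=1+t<\kappa .$$

Let $x$ have last coordinate zero and all other coordinates nonzero. Then $P_x$ is the orthogonal polynomial of degree $K$ for a measure with the $K+1$ atoms $\mu_i$, so its zeros strictly separate those atoms. It follows that the next iterate has the same form as $x$, and that

$$|P_x(\kappa)|\ge\beta:=\big(\kappa/(1+t)-1\big)^K.$$

The polynomial depends continuously on the point near each such $x$, because the Gram matrix that defines it is nonsingular.

Change the last coordinate of $x$ to $\xi$ and apply CG-K $j$ times. As $\xi\to0$, the last coordinate of the result has modulus at least $(\beta^j-o(1))|\xi|$. For $\xi=0$ it is zero. Thus the $j$-th power of CG-K has Lipschitz constant at least $\beta^j$ in $|\cdot|_1$.

Taking $j=1$ and $t\to0$ proves (a). If $\kappa>2$, choose $t$ so that $\beta>1$. The Lipschitz constants of the powers are then unbounded. Since all norms on $\mathbb R^J$ are equivalent, (b) follows. ∎

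*Proof of Theorem 2.* The admissible matrices $P(H)$ form a nonempty compact convex set, so $G^*$ is well defined. It is $\Lambda$-Lipschitz by (6).

Let $G$ be $\Lambda$-Lipschitz. Restrict it to $x^*+\operatorname{range}H$, and write it as the map sending $w$ to $P_w(H)w$. Let $\Pi$ be the orthogonal projection onto the eigenspace of a positive eigenvalue $\lambda$.

The vector $w-\Pi w$ has no component in this eigenspace, and so neither does its image under $G$. Comparing the images of $w$ and $w-\Pi w$ gives

$$|P_w(\lambda)|\,\|\Pi w\|\le\Lambda\|\Pi w\|.$$

Suppose that $w$ has a nonzero component in every such eigenspace. Then $\|P_w(H)\|\le\Lambda$, so the error of $G$ at $w$ is at least that of $G^*$. These vectors $w$ are dense and both errors are continuous, so the inequality holds everywhere. ∎

We approach Theorem 3 through three intermediate results.

**Proposition 8.** *The set $E$ returned by Algorithm 2 contains the spectrum of $H$ with probability at least $1-\delta$. For every outcome, and every polynomial $P$ of degree at most $k$, we have $|P|\le2\|P(H)\|$ on $E$.*

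*Proof.* If Step 3 ends early, $E$ consists of the eigenvalues in whose eigenspaces $z$ has a nonzero component. The second claim is then clear, and $E$ contains every eigenvalue that has an eigenvector not orthogonal to $z$.

Otherwise, let $v$ be a unit eigenvector with eigenvalue $\lambda$. Bessel's inequality gives

$$\langle v,z\rangle^2\sum_{i=0}^m p_i(\lambda)^2=\sum_{i=0}^m\langle v,p_i(H)z\rangle^2\le1.$$

So in both cases $\lambda\in E$ whenever $|\langle v,z\rangle|\ge2^{-\ell}$. For a uniform unit vector, $\Pr(|\langle v,z\rangle|<t)\le t\sqrt J$. A union bound over an eigenbasis bounds the failure probability by $J^{3/2}2^{-\ell}\le\delta$.

For the second claim, write $P^\ell=\sum_{i\le m}c_ip_i$. Then $\sum c_i^2=\|P(H)^\ell z\|^2\le\|P(H)\|^{2\ell}$. For $\lambda\in E$, the Cauchy–Schwarz inequality gives $|P(\lambda)|^\ell\le2^\ell\|P(H)\|^\ell$. ∎

The next result uses the polynomials familiar from exact amplitude amplification [17].

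**Proposition 9.** *Let $P\in\mathcal P_k$ satisfy $|P|\le2\Lambda$ on $E$, where $\Lambda\ge1$. There is a $Q\in\mathcal P_{n(\Lambda)k}$ with $Q'(0)=0$ and $|Q|\le\min\{1,\frac\pi2|P|\}$ on $E$.*

*Proof.* Put $n=n(\Lambda)\ge3$ and $a=\sin(\pi/2n)$. Since $n$ is odd, there is a polynomial $F$ of degree $n$ such that $F(t)=\sin n\theta$ whenever $at=\sin\theta$. The value $t=1$ corresponds to $\theta=\pi/2n$, so $F(1)=1$ and $F'(1)=0$. For $|t|\le2\Lambda\le1/a$ we have

$$|F(t)|\le1,\qquad |F(t)|\le n|\sin\theta|=na|t|\le\tfrac\pi2|t|.$$

Take $Q=F\circ P$. ∎

The third result localizes the min–max argument of [15], which shows that the standard CG bound is attained.

**Proposition 10.** *Let $w\in\operatorname{range}H$, $\varepsilon>0$ and $\Lambda\ge1$. Suppose that*

$$\min_{P\in\mathcal P_k}\|P(H)(w+u)\|\le\Lambda\varepsilon\qquad\text{for all }u\in\operatorname{range}H\text{ with }\|u\|\le\varepsilon .$$

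*Then some $P\in\mathcal P_k$ satisfies both $\|P(H)w\|\le\Lambda\varepsilon$ and $\|P(H)\|\le\Lambda$.*

*Proof.* Let $\mu_i$ be the distinct positive eigenvalues of $H$, let $\Pi_i$ be their projections, and put $a_i=\|\Pi_iw\|$. Define

$$\mathcal M=\Big\{(t_i):\ t_i\ge0,\ \ \sum_i(\sqrt{t_i}-a_i)_+^2\le\varepsilon^2\Big\}.$$

The function $(\sqrt t-a)_+^2$ has the nondecreasing derivative $(1-a/\sqrt t)_+$ for $t>0$. Hence $\mathcal M$ is convex, and it is clearly compact.

Given $(t_i)\in\mathcal M$, let $\Pi_iu$ have length $(\sqrt{t_i}-a_i)_+$ and the direction of $\Pi_iw$. If $a_i=0$, use any direction in the eigenspace. Then $\|u\|\le\varepsilon$ and $\|\Pi_i(w+u)\|^2\ge t_i$. By hypothesis,

$$\min_{P\in\mathcal P_k}\sum_it_iP(\mu_i)^2\le\Lambda^2\varepsilon^2 .$$

The sum is convex in $P$ and linear in $(t_i)$. By the minimax theorem [19], which needs only one of the two convex sets to be compact,

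$$\inf_{P\in\mathcal P_k}\ \max_{(t_i)\in\mathcal M}\ \sum_it_iP(\mu_i)^2\le\Lambda^2\varepsilon^2 .$$

The set $\mathcal M$ contains $\varepsilon^2$ times each coordinate vector. So the maximum is coercive in the values $P(\mu_i)$, the infimum is attained, and a minimizer satisfies $|P(\mu_i)|\le\Lambda$. The choice $t_i=a_i^2$ gives $\|P(H)w\|\le\Lambda\varepsilon$. ∎

*Proof of Theorem 3.* (a) The polynomials admissible in Algorithm 1 form a convex set that does not depend on $x$ or $y$. Each of them satisfies $\|P(H)\|\le1$. So (6) shows that $T$ is nonexpansive.

For $s=1$ we have $y-AT(x)=P(AA^T)(y-Ax)$, and $P$ minimizes the norm of this vector. The nonzero eigenvalues of $AA^T$ are those of $H$. So (6) with $B=AA^T$ proves the claim about residuals.

The polynomial $1-(\lambda/\max E)^2$ is admissible, which gives $\rho=1-(\lambda_{\min}/\max E)^2$. Hence no point outside $S$ is fixed. Every point of $S$ is fixed, since $g=0$ there.

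(b) The probability bound is in Proposition 8. For $P$ as in (i), that proposition gives $|P|\le2\Lambda$ on $E$. The polynomial $Q$ of Proposition 9 is then admissible for either value of $s$. Since $E$ contains the spectrum,

$$d_s(T(x))\le|Q(H)e(x)|_s\le\tfrac\pi2|P(H)e(x)|_s .$$

This proves (i). Part (ii) follows from (i) and Theorem 2. Part (iii) follows from (i) and Proposition 10, because CG uses polynomials in $\mathcal P_k$. ∎

For Theorem 4 we need a form of Nemirovsky's resisting oracle [16], and we include its short proof.

**Lemma 11.** *Consider a deterministic algorithm that makes at most $k$ products with the system matrix or its transpose. For every $A$ and $y$ there are orthogonal $U,V$, with $Uy=y$, such that its error $d_1$ on $(UAV^T,y)$ is at least the error of $2k+1$ steps of CG from $0$ on $(A,y)$.*

*Proof.* Let

$$\mathcal X_j=\operatorname{span}\{H^iA^Ty:0\le i<j\},\qquad \mathcal Y_j=\operatorname{span}\{y\}+A\mathcal X_j .$$

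Then $A\mathcal X_j\subset\mathcal Y_j$ and $A^T\mathcal Y_j=\mathcal X_{j+1}$. If $\mathcal X_{2k+1}$ contains an LS solution, there is nothing to prove. Otherwise $\dim\mathcal X_j=j$ and $\dim\mathcal Y_j=j+1$ for $j\le2k+1$.

Start with identity matrices $U$ and $V$. After $i$ products we freeze $V$ on $\mathcal X_{2i}$ and $U$ on $\mathcal Y_{2i}$. We maintain that all answers so far are determined by these restrictions.

If the next request is $UAV^Tv$, change $V$ on $\mathcal X_{2i}^\perp$ so that $V^Tv\in\mathcal X_{2i+1}$. Then $AV^Tv\in\mathcal Y_{2i+1}$. If the request is $VA^TU^Tu$, change $U$ on $\mathcal Y_{2i}^\perp$ so that $U^Tu\in\mathcal Y_{2i+1}$. Then $A^TU^Tu\in\mathcal X_{2i+2}$. In both cases the answer is determined by the restrictions frozen at stage $i+1$.

Finally, change $V$ in the same way so that the output $x$ satisfies $V^Tx\in\mathcal X_{2k+1}$. Its residual has norm $\|y-AV^Tx\|$, and CG minimizes this norm over $\mathcal X_{2k+1}$. The two problems have the same value of $\min f$, which gives the claim. ∎

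*Proof of Theorem 4.* (a) Fix a problem and a point $x$, and let $r$ be the error of the blind method there. For a finite set $F\subset(0,b]$, append to $A$ a diagonal block with entries $\sqrt\mu$, $\mu\in F$, and append zeros to $x$ and $y$. The numbers $\langle g,H^ig\rangle$ do not change, so the error is still $r$.

Theorem 2, applied to the enlarged problem, gives a $P_F\in\mathcal P_K$ with $|P_F|\le1$ on $F$ and $|P_F(H)e(x)|_1\le r$. Let $F$ increase to a dense subset of $(0,b]$. The polynomials are eventually bounded at $K+1$ fixed points, so a subsequence converges. Its limit is admissible for $E=[0,b]$ and has error at most $r$.

(b) Let $|x'|_1\le\varepsilon$ and $y'=y-Ax'$. CG from $x'$ on $(A,y)$ has the same error as CG from $0$ on $(A,y')$. By Lemma 11, after $2k+1$ steps this is at most the error of the given algorithm on some problem $(UAV^T,Uy')$.

That error is the norm of the projection of the residual onto the range of $UAV^T$. It is therefore a 1-Lipschitz function of the data, and so it is at most $\varepsilon+\|y-y'\|\le2\varepsilon$. Apply Theorem 3(b)(iii) with $\Lambda=2$ and $n(2)=7$. ∎

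*Proof of Theorem 5.* (a) The map $N=\operatorname{prox}_{\gamma R}\circ\,T$ is nonexpansive in the Euclidean norm. We first show that it has a fixed point. Let $x^*\in S$. Since $T$ leaves the component in $\ker H$ unchanged,

$$\|T(x)-x^*\|^2\le\|x-x^*\|^2-(1-\rho^2)d_0(x)^2 .$$

Strong convexity of the problem that defines the proximal operator gives

$$\|N(x)-x^*\|^2+\|N(x)-T(x)\|^2+2\gamma R(N(x))\le\|T(x)-x^*\|^2+2\gamma R(x^*).$$

Consequently, whenever $\|N(x)-x^*\|\ge\|x-x^*\|$,

$$(1-\rho^2)d_0(x)^2+\|N(x)-T(x)\|^2+2\gamma R(N(x))\le2\gamma R(x^*). \tag{7}$$

For such $x$, both $d_0(N(x))$ and $R(N(x))$ are bounded independently of $x$. By coercivity, $\|x-x^*\|\le\|N(x)-x^*\|\le C$ for some constant $C$.

Thus $N$ maps the sphere of radius $C+1$ about $x^*$ into the open ball of that radius. Compose $N$ with the radial retraction onto the closed ball. By Brouwer's theorem the composition has a fixed point. This point cannot lie on the sphere, so it is a fixed point of $N$.

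By the Krasnosel'skii–Mann theorem [18], the iteration $x_{j+1}=\frac12(x_j+N(x_j))$ of a nonexpansive map with a fixed point converges to a fixed point $\hat x$. The stated inequality is (7) at $\hat x$.

The fixed point equation reads $0\in q(H)g(\hat x)+\gamma\,\partial R(\hat x)$, which is the optimality condition for (5). The quadratic part of (5) has Hessian $I-P(H)\succeq0$, so $\hat x$ is a minimizer.

(b) Take $y=0$ and $H=\operatorname{diag}(\mu_1,\dots,\mu_K,10)$ with $\mu_1=1$. Choose $\mu_2,\dots,\mu_K>10$ distinct and so large that $\prod_{i\ge2}(1-10/\mu_i)>\frac12$. Let $P_t$ be the CG polynomial at $x(t)=(1,\dots,1,t)$. It is unique, and it is continuous and even in $t$.

We have $P_0=\prod_i(1-\lambda/\mu_i)$, so $P_0(10)<-3$. Comparison with the polynomial $1-\lambda/10$ shows that $t^2P_t(10)^2$ is bounded. Hence $P_t(10)=-3$ for some $t>0$.

Let $R(x)=\sum_{i\le K}|x_i-1|$ and $\gamma\ge\max_i|P_t(\mu_i)-1|$, with $\gamma>0$. CG-K followed by the proximal operator sends $x(\pm t)$ to $x(\mp3t)$. Averaging gives $x(\mp t)$. ∎

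*Proof of Theorem 6.* Put $B=AA^T$, with $A^T$ the adjoint, so that $X_K(y)=A^Tq(B)y$. Markov's inequality gives $|q|\le2K^2$ on $[0,1]$. Hence $\lambda q^2=|1-P||q|\le4K^2$ there.

(a) The difference $h=X_K(y)-X_K(y')$ equals $A^Tu$ for some $u$ with $\|u\|\le2K^2(\|y\|+\|y'\|)$. By (6) the two residuals differ by at most $\|y-y'\|$, so $\|Ah\|\le2\|y-y'\|$. The claim follows from $\|h\|^2=\langle u,Ah\rangle$.

(b) Let $p=\lceil2\nu+1\rceil$. By (4), $Q_l^p$ is admissible in degree $pl$, and

$$\|Q_l^p(B)y\|\le\eta+\omega(2l+1)^{-(2\nu+1)} .$$

Put $Z=\big(\omega/((\tau-1)\eta)\big)^{1/(2\nu+1)}$. The least $l\ge0$ with $2l+1\ge Z$ satisfies $l\le Z$, and for this $l$ the residual is at most $\tau\eta$. So the stopping index satisfies $K\le pZ$.

At that index,

$$x^\dagger-X_K(y)=H^\nu P(H)v-A^Tq(B)(y-Ax^\dagger).$$

The second term has norm at most $2K\eta$. For the first term, we have

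$$\|P(H)v\|\le\omega,\qquad \|H^{\nu+1/2}P(H)v\|=\|P(B)Ax^\dagger\|\le(\tau+1)\eta .$$

Hölder's inequality for the spectral measure of $H$ bounds its norm by $\omega^{1/(2\nu+1)}((\tau+1)\eta)^{2\nu/(2\nu+1)}$. Together with $K\le pZ$, this proves (b). ∎
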